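# Minimax Classification of Separated Poisson Processes Stopped at Their $u$-th Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau, Cadre and Paris classify Cox process paths observed on $[0,T]$ and stopped at their $u$-th jump. Under a Sobolev condition of integer order $\beta$, they obtain an excess risk of order $(\ln n/n)^{\beta/(2\beta+16)}$, and they regard the stopping as a technical device. We show that it changes the minimax rate when $T$ grows with $n$. We work in their model without covariate, with the cosine dictionary, intensities in $[\varepsilon,D]$, class probabilities in $[1/4,3/4]$, and classes separated in total variation by a small constant. Let $r_n=n^{-\beta/(2\beta+1)}$ and let $T$ be large. If $u/T$ exceeds $\varepsilon$ by a fixed amount, the minimax excess risk is of order $r_n^2+r_nT^{-1/2}$. If $u/T$ stays in a compact subset of $(0,\varepsilon)$, it is of order $r_n^2+r_nT^{-3/2}$ for $\beta=1$, and $r_n^2+T^{-1}n^{-(2\beta-1)/(2\beta)}+r_ne^{-\Theta(T)}$ for $\beta\ge2$. Apart from the constant in the exponential, the upper and lower bounds match up to constant factors.

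## 1 Introduction

### 1.1 Functional classification and stopped counting processes

In supervised classification, a label $Y\in\{-1,1\}$ must be predicted from an observation $X$, using a sample $\mathcal D_n$ of $n$ independent copies of $(X,Y)$. A rule $g_n$ is judged by its excess risk $L(g_n)-L^\star$, where $L(g_n)=\mathbb P(g_n(X)\ne Y\mid\mathcal D_n)$ and $L^\star$ is the error of the Bayes rule.

Biau, Cadre and Paris (2015) consider the case where $X$ is a Cox process, such as the record of a patient's visits to a hospital. They assume that the difference and the log-ratio of the two intensities lie in an ellipsoid of smoothness $\beta$. A penalized logit procedure then has excess risk $O((\ln n/n)^{\beta/(2\beta+16)})$. To keep their function classes bounded, they stop each path at its $u$-th jump. Later work on counting processes includes consistency of kernel rules for Poisson paths (Pawlak, Pabian and Rzepka, 2023) and classification of Hawkes paths (Dion-Blanc et al., 2024).

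How far can this rate be improved? Without a margin condition, the usual benchmark is $n^{-\beta/(2\beta+1)}$ (Yang, 1999). Faster rates arise when the posterior probability is seldom close to $1/2$ (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007). The closest work to ours is that of Gadat, Gerchinovitz and Marteau (2020). They show that in Gaussian white noise, separation of the classes implies such a condition, and that the minimax rate is then $n^{-2\beta/(2\beta+1)}$ up to logarithmic factors. Meng and Reiß (2026) obtain a similar upper bound for Ornstein–Uhlenbeck paths under sign conditions, and give examples where the margin condition fails.

For counting paths, the log-likelihood ratio can have atoms even when the classes are separated. The size of these atoms depends on how observation ends. With constant intensities, the sufficient statistic is a count if one stops at a fixed time, and a continuous variable if one stops at a fixed count. This contrast is classical in life testing (Epstein and Sobel, 1953). We determine what remains of it over a Sobolev ellipsoid, and what it implies for the minimax risk.

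### 1.2 Model and classification strategy

Given $Y=\pm1$, let $X$ be a Poisson process on $[0,T]$ with intensity $\lambda_\pm$ and jump times $S_1<S_2<\cdots$, where $S_k=\infty$ if $X_T<k$. We observe $X$ up to $\tau=S_u\wedge T$. Write $p_\pm=\mathbb P(Y=\pm1)$, and let $P_\pm$ be the law of the stopped path in class $\pm$. Put
$$a=\lambda_--\lambda_+,\qquad b=\ln\frac{\lambda_+}{\lambda_-},\qquad \xi=\int_0^\tau a(s)\,\mathrm ds+\int_0^\tau b(s)\,\mathrm dX_s .$$
Then $\mathrm dP_+/\mathrm dP_-=e^\xi$, and the Bayes rule is the sign of $f^\star=\xi+\ln(p_+/p_-)$.

Let $(\varphi_j)_{j\ge1}$ be the orthonormal cosine basis of $\mathbb L^2[0,T]$, and
$$\mathcal W(\beta,M)=\Big\{g:\ \sum_{j\ge1}j^{2\beta}\langle g,\varphi_j\rangle^2\le M^2\Big\}.$$
Fix an integer $\beta\ge1$ and numbers $M>0$, $0<\varepsilon<D$, $\Delta>0$. The class $\mathcal P$ consists of all $(p_+,\lambda_+,\lambda_-)$ such that
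$$\tfrac14\le p_+\le\tfrac34,\qquad \varepsilon\le\lambda_\pm\le D,\qquad a,b\in\mathcal W(\beta,M),\qquad \mathrm{TV}(P_+,P_-)\ge\Delta .$$
The two middle conditions are those of Proposition 2.1 in Biau et al. (2015), with a constant covariate. The last one separates the classes. We study
$$\mathcal R(n,T,u)=\inf_{g_n}\ \sup_{\mathcal P}\ \big(\mathbb E L(g_n)-L^\star\big).$$
With $M$ fixed, $b$ is at most of order $T^{-1/2}$, so the problem does not become trivial as $T$ grows.

Fix $\eta\in(0,1/2)$. We call the stopping *late* if $u\ge(1+\eta)\varepsilon T$, and *early* if $\eta\varepsilon T\le u\le(1-\eta)\varepsilon T$. Late stopping allows arbitrarily large $u$. Under early stopping, all but an exponentially small fraction of the paths reach their $u$-th jump.

Our classifier is a plug-in rule, defined in Section 3.3. It splices the training paths that are still running at the end of the test path into Poisson processes, and estimates $b$ by local polynomials. It uses a separate bandwidth for the $u$-th jump of the test path.

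## 2 Results

The letters $c,C,T_0$ denote positive constants depending only on $(\beta,M,\varepsilon,D,\eta,\Delta)$. In all statements, $n\ge1$, $T\ge T_0$ and $0<\Delta\le\Delta_0$, where $\Delta_0>0$ depends only on $(\beta,M,\varepsilon,D,\eta)$. We write $x\asymp y$ for $cy\le x\le Cy$, and set
$$r_n=n^{-\frac{\beta}{2\beta+1}},\qquad \rho_n=T^{-1/2}\,n^{-\frac{2\beta-1}{4\beta}} .$$

**Theorem 2.1.** *Under late stopping,*
$$\mathcal R(n,T,u)\asymp r_n^2+r_nT^{-1/2}.$$

**Theorem 2.2.** *Under early stopping, if $\beta=1$,*
$$\mathcal R(n,T,u)\asymp r_n^2+r_nT^{-3/2},$$
*and if $\beta\ge2$,*
$$c\big(r_n^2+\rho_n^2+r_ne^{-CT}\big)\le\mathcal R(n,T,u)\le C\big(r_n^2+\rho_n^2+r_ne^{-cT}\big).$$

For fixed $T$ and $u$, both theorems give the order $r_n$. Hence the exponent $\beta/(2\beta+16)$ cannot be raised beyond $\beta/(2\beta+1)$, even for separated classes without covariate. In particular, the Gaussian fast rate $r_n^2$ fails at a fixed horizon. It holds exactly when $T$ is at least of the following order.

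| | late stopping | early stopping |
|---|---|---|
| $\beta=1$ | $n^{2/3}$ | $n^{2/9}$ |
| $\beta\ge2$ | $n^{2\beta/(2\beta+1)}$ | $n^{1/(2\beta(2\beta+1))}$ |

For $\beta=2$, these horizons are $n^{4/5}$ and $n^{1/20}$. A polynomial gap in the risk already appears at $T=\ln^2n$: the two risks are then of order $n^{-2/5}/\ln n$ and $n^{-3/4}/\ln^2n$.

The term $\rho_n^2$ has no counterpart in the white noise model. Under early stopping, the decision boundary can sit at a single value of $S_u$. One must then estimate $b$ at one point, and $\rho_n$ is the corresponding error over a Sobolev ball.

The terms that are linear in $r_n$ come from the following margin inequality. Define
$$\kappa=\begin{cases}T^{-1/2}&\text{under late stopping},\\ T^{-3/2}&\text{under early stopping, }\beta=1,\\ e^{-c_0T}&\text{under early stopping, }\beta\ge2,\end{cases}$$
where $c_0>0$ is a small enough constant.

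**Proposition 2.1.** *Every model in $\mathcal P$ satisfies $\mathbb P(|f^\star|\le x)\le C(x+\kappa)$ for all $x\ge0$. Conversely, some model in $\mathcal P$ has $\mathbb P(f^\star=0)$ at least $cT^{-1/2}$, $cT^{-3/2}$ and $e^{-CT}$ in the three respective cases.*

**Remark 2.1.** The excess risk is measured against the Bayes rule for the stopped path, and lowering $u$ can only increase $L^\star$. The theorems say that early stopping makes the optimal rule easier to learn. They do not say that discarding data reduces the total error.

**Remark 2.2.** The lower bounds hold for any larger class, including classes with covariates. The upper bounds are proved only without covariate. Unlike the rule of Biau et al., ours uses $\beta$ and the other constants of the class. We do not treat the transition window $u\approx\varepsilon T$.

## 3 Proofs

We write $\|\cdot\|$ for the norm of $\mathbb L^2[0,T]$, $|I|$ for Lebesgue measure, and $\mathbb P_\nu$ for the law of a Poisson process of intensity $\nu$. The points of a unit-rate process are $\Gamma_1<\Gamma_2<\cdots$. The variable $\xi_k$ is $\xi$ with $u$ replaced by $k$. We put
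$$\vartheta_0=\eta\varepsilon/D,\qquad t_1=\vartheta_0T,$$
so that $Dt_1\le u$. Chernoff bounds and Stirling's formula are used freely. Facts (A1)–(A5) are recalled in the Appendix.

Let $\|g\|_\beta=\sum_{k=0}^\beta T^k\|g^{(k)}\|$. This is the usual Sobolev norm of $x\mapsto\sqrt T g(Tx)$ on $[0,1]$. It is at most a constant times the ellipsoid norm, and the two norms are equivalent for functions that are constant near $0$ and near $T$. The Sobolev embedding gives $|g^{(k)}|\le CT^{-k-1/2}\|g\|_\beta$ for $k<\beta$. By the chain rule, $e^g-1$ and $\ln(1+g)$ therefore have norm at most $C\|g\|_\beta$ when $\|g\|_\beta$ is bounded and $T$ is large.

In particular, on $\mathcal P$, with $v=e^b-1=-a/\lambda_-$,
$$|b|\le C_0T^{-1/2}\le1,\quad \|b'\|\le C/T,\quad \|v^{(\beta)}\|\le CT^{-\beta},\quad\text{and } |b'|\le CT^{-3/2}\text{ if }\beta\ge2. \tag{3.1}$$

### 3.1 Proof of Proposition 2.1

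We prove the margin inequality in a form that is stable under changes of intensity. For $\vartheta\in[\vartheta_0,1]$, let $\kappa(\vartheta)=\kappa$ if $\vartheta\ge1-\eta/2$, and $\kappa(\vartheta)=T^{-1/2}$ otherwise.

**Lemma 3.1.** *There is a constant $\alpha>0$ with the following property. Take a model in $\mathcal P$, an integer $k\in[(1-\alpha)u,u]$, and $\nu=\vartheta\lambda_-e^g$ with $\vartheta\in[\vartheta_0,1]$, $|g|\le2$ and $\|g\|\le M+1$. Then every closed interval $I$ satisfies*
$$\mathbb P_\nu(\xi_k\in I)\le C\big(|I|+\kappa(\vartheta)\big).$$

The first claim of the proposition is the case $k=u$, $\vartheta=1$, $g\in\{0,b\}$.

**Proof.** *Step 1: the classes differ well before the path stops.* Let $\alpha\le1/6$, and let $t_*$ be the largest $t\le T$ with $\int_0^t\lambda_-\le(1-3\alpha)u$. By Pinsker's inequality and (A1),
$$2\Delta^2\le\mathbb E_{\lambda_-}\int_0^\tau b^2\lambda_- .$$
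If $t_*<T$, then $u\le2DT$, and times after $t_*$ contribute at most
$$C_0^2T^{-1}\,\mathbb E\big(\Gamma_u-(1-3\alpha)u\big)_+\le C_0^2T^{-1}(3\alpha u+\sqrt u).$$
This is at most $\Delta^2$ for small $\alpha$ and large $T$. Thus $\int_0^{t_*}b^2\ge\Delta^2/D$. Hence $\|b\|\ge c$, and $|b(t_0)|\ge cT^{-1/2}$ for some $t_0\le t_*$. Since $\int_0^T|e^g-1|\le C\sqrt T$,
$$\int_0^{t_0}\nu\le(1-2\alpha)u\le(1-\alpha)k .$$

*Step 2: paths that do not stop.* On $\{S_k>T\}$, $\xi_k$ equals $\int_0^Tb\,\mathrm dX$ plus a constant. We have $\int b^2\nu\ge c$ and $\int|b|^3\nu\le CT^{-1/2}$, so (A2) gives
$$\mathbb P_\nu(\xi_k\in I,\ S_k>T)\le C(|I|+T^{-1/2}).$$
Under early stopping with $\vartheta\ge1-\eta/2$, we have $\int_0^T\nu\ge u+\eta\varepsilon T/4$, and the same probability is at most $e^{-cT}$.

It remains to treat $\{S_k\le T\}$. This event has probability at most $e^{-cT}$ if $k>2e^2DT$, so we may assume that $k\asymp T$.

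*Step 3: change of clock.* The map $t\mapsto\int_0^t\nu$ is bi-Lipschitz and turns $X$ into a unit-rate process. Let $\theta$ be $\sqrt T\,b$ in the new clock, extended continuously by a constant to $\mathbb R_+$. On $\{S_k\le T\}$,
$$\sqrt T\,\xi_k=W_k:=\sum_{i\le k}\theta(\Gamma_i)-\int_0^{\Gamma_k}w\,\theta ,$$
where $w$ is $\frac{e^b-1}{b}\frac{\lambda_-}{\nu}$ in the new clock, also extended by a constant. We have $w_0\le w\le C$ for a constant $w_0\in(0,1]$. By (3.1),
$$|\theta|\le C,\qquad \int\theta'^2\le C/T,\qquad\text{and } |\theta'|\le C/T\text{ if }\beta\ge2.$$
Changing the sign of $\theta$ if necessary, Step 1 gives $s_0\le(1-\alpha)k$ with $\theta(s_0)\ge c$. It suffices to show that
$$\mathbb P(W_k\in I)\le C\big(|I|T^{-1/2}+T^{-3/2}\mathbf 1_{[\beta=1]}+e^{-cT}\big). \tag{3.2}$$
Let $\delta=w_0\theta(s_0)/7$. By Cauchy–Schwarz, there is a constant $\alpha'\in(0,\alpha]$ such that $\theta$ varies by at most $\delta$ on intervals of length $2\alpha'k$. Put $s_1=(1-\alpha')k$.

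*Step 4: the oscillation of $\theta$ on $[0,s_1]$ is at least $\delta$.* Let $\mu_1$ and $\mu_2$ be the images under $\theta$ of the measures $\mathrm ds/s_1$ and $s_1\theta'^2\,\mathrm ds$ on $[0,s_1]$. For every subinterval $J$ of $\theta([0,s_1])$,
$$|J|^2\le\Big(\int_0^{s_1}\mathbf 1_J(\theta)\,|\theta'|\Big)^2\le\mu_1(J)\mu_2(J).$$
By Lebesgue differentiation, the densities of the absolutely continuous parts satisfy $m_1m_2\ge1$ almost everywhere on this range. Since $\mu_2(\mathbb R)\le C$, we have $m_2\le2C/\delta$ on a subset $F$ of the range with $|F|\ge\delta/2$. Thus $\mu_1\ge c\,\mathrm{Unif}(F)$.

The values $\theta(\Gamma_i)$ with $\Gamma_i\le s_1$ form a Poisson process of mean measure $s_1\mu_1$. Split it into two independent Poisson processes, the first of mean measure $cs_1\mathrm{Unif}(F)$. Condition on the number $j$ of points of the first, on the whole of the second, and on the jumps after $s_1$. Outside an event of probability $e^{-cT}$, we have $j\ge cT$ and fewer than $k$ jumps before $s_1$. Then $W_k$ is a constant plus a sum of $j$ independent variables with density at most $2/\delta$. So (A3) gives (3.2).

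*Step 5: the oscillation is less than $\delta$.* Freeze $\theta$ after time $(1+\alpha')k$. This changes $W_k$ with probability at most $e^{-cT}$. Now $|\theta-\theta(s_0)|\le2\delta$ and $w\theta\ge5\delta$ everywhere.

We first obtain a coarse bound by integrating by parts in the jump times, in the spirit of Carlen and Pardoux (1990). Let $l\in\{k-1,k\}$. The points before $\Gamma_l$ are $\Gamma_lV_i$, with $V_i$ independent, uniform on $[0,1]$ and independent of $\Gamma_l$. Hence $W_l=G(\Gamma_l)+\theta(\Gamma_l)$, where
$$G(x)=\sum_{i<l}\theta(xV_i)-\int_0^xw\theta .$$
The variable $V_i\theta'(xV_i)$ has mean $x^{-1}\big(\theta(x)-\int_0^1\theta(xy)\,\mathrm dy\big)\le4\delta/x$ and second moment at most $C/(xT)$. The logarithmic derivative of the density of $\Gamma_l$ is $\sigma(x)=(l-1)/x-1$, with $\mathbb E\sigma(\Gamma_l)=0$ and $\mathbb E\sigma(\Gamma_l)^2=1/(l-2)$. It follows that
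$$-G'(\Gamma_l)\ge\delta-R,\qquad \mathbb ER^2\le C/T,$$
where $R$ is $4\delta\sigma(\Gamma_l)$ plus the conditionally centered sum of the $V_i\theta'(\Gamma_lV_i)$.

Let $\Phi(y)=|I\cap(-\infty,y]|$. Then $(\Phi\circ G)'=\mathbf 1_I(G)G'$ almost everywhere, and integration by parts gives
$$\delta\,\mathbb P(G(\Gamma_l)\in I)\le\mathbb E\big[\Phi(G(\Gamma_l))\,\sigma(\Gamma_l)\big]+\mathbb E|R|\le C(|I|+1)T^{-1/2}.$$
As $\theta$ is bounded,
$$\mathbb P(W_l\in I)\le C(|I|+1)T^{-1/2}. \tag{3.3}$$
This proves (3.2) when $|I|\ge1$.

For $|I|<1$ we use the last waiting time. Take $l=k-1$. Then $W_k$ is the value at an independent standard exponential time of
$$G_1(x)=W_l+\theta(\Gamma_l+x)-\int_{\Gamma_l}^{\Gamma_l+x}w\theta .$$
With $\theta^\sharp=|\theta'|\mathbf 1_{[|\theta'|>\delta]}$, we have $-G_1'(x)\ge\delta-\theta^\sharp(\Gamma_l+x)$. So, for each integer $j\ge0$,
$$\delta\int_j^{j+1}\mathbf 1_I(G_1)\le\big|\Phi(G_1(j))-\Phi(G_1(j+1))\big|+\int_j^{j+1}\theta^\sharp(\Gamma_l+x)\,\mathrm dx .$$
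The first term on the right is at most $|I|$, and vanishes unless $W_l$ is within distance $C(j+1)$ of $I$. Multiply by $e^{-j}$, take expectations and sum over $j$. By (3.3), and because the density of $\Gamma_l$ is at most $CT^{-1/2}$,
$$\mathbb P(W_k\in I)\le CT^{-1/2}\Big(|I|+\int\theta^\sharp\Big).$$
Finally, $\int\theta^\sharp\le\delta^{-1}\int\theta'^2\le C/T$, and $\theta^\sharp=0$ for $\beta\ge2$ and large $T$. This proves (3.2). $\square$

**Construction of the atoms.** Fix $\lambda_0$ with $\varepsilon<\lambda_0<\min(D,(1+\eta)\varepsilon)$. All our examples have $\lambda_-\equiv\lambda_0$ and $\lambda_+=\lambda_0e^b$. There is a constant $m_0>0$ such that the range and ellipsoid conditions hold whenever $b$ is constant near $0$ and near $T$, and $\|b\|_\beta\le2m_0$.

Let $b_0=qT^{-1/2}$, where $q>0$ is a small constant, and put
$$J_0=[0,t_1/2],\qquad K=X_{t_1/2},\qquad \mu=\lambda_0t_1/2\le u/2,\qquad \mathcal K=\{\mu/2\le K\le3\mu/2\}.$$
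Call $b$ a *base function* if it equals $b_0$ on $J_0$, is constant near $T$, and has $\|b\|_\beta\le m_0$.

The event $\{K\le\mu\}$ is observable. As $T\to\infty$, its probability tends to $1/2$ under $P_-$ and to a smaller limit under $P_+$, by the central limit theorem. We take $\Delta_0$ to be half the difference. Separation then holds for every base function, and for every perturbation that preserves $\int_{J_0}\lambda_+$.

Under early stopping, put $s_*=u/\lambda_0\in[t_1,(1-\eta)T]$.

(a) *Late stopping.* Take $b\equiv b_0$. Since $u>\lambda_0T$, the variable $\xi$ is constant on $\{X_T=\lfloor\lambda_0T\rfloor\}$. This event has $P_-$-probability at least $cT^{-1/2}$.

(b) *Early stopping, $\beta=1$.* Let $b=b_0$ on $[0,s_*]$. Let $b$ solve $b'=\lambda_0(e^b-1)$ on $[s_*,s_*+1/T]$, and stay constant afterwards. Then $b\le2b_0$ and $T\|b'\|\le Cq$. On the short interval $b'+a=0$, so the contribution of the last jump exactly offsets the drift. Hence $\xi=-u(e^{b_0}-1-b_0)$ on $\{X_{s_*}=u-1,\ S_u\le s_*+1/T\}$. This event has $P_-$-probability at least $cT^{-1/2}\cdot T^{-1}$.

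(c) *Early stopping, $\beta\ge2$.* Let $d=t_1/4$ and $b(t)=b_0\chi((t-s_*)/d)$, where $\chi$ is smooth, vanishes on $[1,\infty)$, and satisfies $\chi(x)+\chi(-x)=1$. Then $\lambda_0\int_0^Tb=ub_0$. The variable $\xi$ is constant on $\{X_{s_*-d}=X_{s_*+d}=u-1\}$, which has $P_-$-probability at least $e^{-CT}$.

In each case $\|b\|_\beta\le Cq$, and the constant value $x$ of $\xi$ satisfies $|x|\le b_0+Cq^2$, with $C$ independent of $q$. For small $q$, $b$ is thus a base function and $|x|\le1$. The choice $p_+/p_-=e^{-x}$ gives a model in $\mathcal P$ with $f^\star=0$ on the event. This proves Proposition 2.1. $\square$

Given any of these three events, $K$ is binomial with mean between $0.9\mu$ and $4\mu/3$. So the probability bounds remain valid after intersecting with $\mathcal K$.

### 3.2 Proof of the lower bounds

We use the identity
$$L(g)-L^\star=p_-\int|e^{f^\star}-1|\,\mathbf 1_{[gf^\star<0]}\,\mathrm dP_- . \tag{3.4}$$
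The next lemma, based on Assouad's hypercube (see Tsybakov, 2009), turns concentration of $\xi$ into a lower bound.

**Lemma 3.2.** *There is a constant $c_1>0$ such that, for every base function, with log-likelihood ratio $\xi$, and every $x\in[-1,1]$,*
$$\mathcal R(n,T,u)\ge c\,r_n\,P_-(E),\qquad\text{where } E=\{|\xi-x|\le c_1r_n\}\cap\mathcal K .$$

**Proof.** Take $p_+/p_-=e^{-x}$. Split $J_0$ into $m=\lceil n^{1/(2\beta+1)}\rceil$ equal cells. Let $\chi$ be smooth, compactly supported in $(0,1)$, with $\int\chi=0$ and $\int\chi^2=1$. Let $\chi_j$ be $\chi$ composed with the affine map from the $j$-th cell onto $[0,1]$. For $\omega\in\{-1,1\}^m$, replace $\lambda_+$ by $\lambda_+(1+g_\omega)$, where
$$g_\omega=\delta r_nT^{-1/2}\sum_{j=1}^m\omega_j\chi_j .$$
We have $\|g_\omega\|_\beta\le C\delta$ and $\int\lambda_+g_\omega=0$. These models therefore lie in $\mathcal P$ for small $\delta$, and they share the same $P_-$.

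On $E$, we have $K<u$, and the Bayes score is
$$f_\omega=\xi-x+\sum_{i\le K}\ln(1+g_\omega(S_i)).$$
Put $V=\sum_{i\le K}g_\omega(S_i)=\sum_j\omega_jV_j$. Then $|f_\omega-V|\le c_1r_n+C\delta^2r_n^2$ on $E$. We also have $|e^f-1|\ge1-e^{-|f|}$, and on $\mathbb R_+$ the function $1-e^{-z}$ is 1-Lipschitz and at least $z-z^2/2$. So, for a rule $g_n$, the integrand in (3.4) is on $E$ at least
$$\tfrac12\big(|V|-g_nV-V^2\big)-c_1r_n-C\delta^2r_n^2. \tag{3.5}$$

Draw $\omega$ uniformly, then $\mathcal D_n$, and independently a test path from $P_-$. The event $E$ depends on the jumps in $J_0$ only through $K$. Condition on $K$ and on the path after $J_0$, within $E$. The $K$ jump times in $J_0$ are then independent and uniform.

Put $s^2=K\delta^2r_n^2/T\asymp\delta^2r_n^2$. The $V_j$ are orthogonal, with second moment $s^2/m$. Moreover $\mathbb EV^2=s^2$ and $\mathbb EV^4\le Cs^4$, so $\mathbb E|V|\ge cs$ by Hölder's inequality.

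Let $\bar\omega_j=\mathbb E[\omega_j\mid\mathcal D_n]$. By (A1), the sample laws at neighboring vertices have Kullback divergence at most $Cn\delta^2r_n^2/m\le C\delta^2$. Now $\mathbb E|\bar\omega_j|$ is the total variation distance between the laws of $\mathcal D_n$ given $\omega_j=1$ and given $\omega_j=-1$. Hence $\mathbb E\bar\omega_j^2\le\mathbb E|\bar\omega_j|\le C\delta$, and
$$\mathbb E[g_nV]\le\mathbb E\Big|\sum_j\bar\omega_jV_j\Big|\le Cs\sqrt\delta .$$
Choose $\delta$ small, and then $c_1$ small. The conditional mean of (3.5) is then at least $cr_n$. $\square$

Applied to the atoms (a), (b) and (c), the lemma gives the terms $r_nT^{-1/2}$, $r_nT^{-3/2}$ and $r_ne^{-CT}$.

*The term $r_n^2$.* Take $b\equiv b_0$. Then $\xi=b_0(X_\tau-\lambda_0\tau)-(e^{b_0}-1-b_0)\lambda_0\tau$ has second moment at most $Cq^2$ under $P_-$. For small $q$, the event $\{|\xi|\le1\}\cap\mathcal K$ thus has probability at least $1/2$. By the pigeonhole principle, some $x\in[-1,1]$ gives $P_-(E)\ge cr_n$. Hence $\mathcal R\ge cr_n^2$.

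*The term $\rho_n^2$.* Let the stopping be early and $\beta\ge2$. We may assume $\rho_n\ge r_n$, that is, $T^{2\beta(2\beta+1)}\le n$. Put
$$h=\tfrac14t_1n^{-1/(2\beta)}\le T^{-2\beta},\qquad g(t)=\delta\rho_n\,\chi\big((t-s_*)/h\big),$$
where $\chi$ is now smooth, $[0,1]$-valued, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Then $\|g\|^2\le C\delta^2/n$ and $\|g\|_\beta\le C\delta$.

Consider the two models $b=b_0$ and $b=b_0+g$, both with $\ln(p_+/p_-)=u(e^{b_0}-1-b_0)\in[0,1]$. For a small constant $\delta$, they lie in $\mathcal P$, and their sample laws are within total variation distance $1/2$.

Define $d$ by $\lambda_0(e^{b_0}-1)d=\delta\rho_n/4$. Then $d\asymp\rho_n\sqrt T$, and $d/h\le CT^{-1}n^{-(2\beta-3)/(4\beta)}\le1/4$. The event
$$\{X_{s_*-h}=u-1,\quad s_*+d\le S_u\le s_*+2d\}$$
has $P_-$-probability at least $cT^{-1/2}d\ge c\rho_n$. On it, the two Bayes scores satisfy
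$$f_0=-\lambda_0(e^{b_0}-1)(S_u-s_*)\in[-\delta\rho_n/2,\,-\delta\rho_n/4],$$
$$f_1\ge f_0+\delta\rho_n(1-Ch)\ge\delta\rho_n/4 .$$
By (3.4), the two excess risks of any fixed rule add up to at least $c\rho_n^2$. Integrating against the minimum of the two sample laws gives $\mathcal R\ge c\rho_n^2$. $\square$

### 3.3 Proof of the upper bounds

Let the test path have intensity $\nu=\vartheta\lambda_\pm$, with $\vartheta\in[\vartheta_0,1]$. Values $\vartheta<1$ will serve to control test paths that last unusually long. Put
$$\ell(z)=|f^\star|\,\mathbf 1_{[|f^\star|\le|z|]},\qquad \Omega(s)=s^2+\kappa(\vartheta)s .$$
Then $\ell(z_1+z_2+z_3)\le\sum_i\ell(3z_i)$. By Lemma 3.1, $\mathbb E_\nu\ell(s)\le C\Omega(s)$ for every constant $s\ge0$. The next lemma extends this bound to errors that depend on the test path. It is the reason why no logarithm is lost.

**Lemma 3.3.** *For a bounded deterministic function $\psi$, let $Z(\psi)=\sum_{S_i<\tau}\psi(S_i)-\int_0^\tau\psi\nu$. Then $\mathbb E_\nu\ell(Z(\psi))\le C\Omega(\|\psi\|)$.*

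**Proof.** Let $s=\|\psi\|>0$, $F=\{|\psi|>s\}$ and $\psi_0=\psi\mathbf 1_{F^c}$. Then $|F|\le1$ and $\int_F|\psi|\le s$. Therefore $|Z(\psi)|\le|Z_0|+Z_1+Cs$, where
$$Z_0=\int_0^\tau\psi_0\,(\mathrm dX-\nu\,\mathrm dt),\qquad Z_1=\sum_{S_i<\tau,\ S_i\in F}|\psi(S_i)| .$$

By (A1), $e^{\pm Z_0/s}$ is at most $e^D$ times the likelihood ratio of the intensity $\nu e^{\pm\psi_0/s}$ with respect to $\nu$. Lemma 3.1 applies to both of these intensities. Moreover,
$$\ell(3Z_0)\le|f^\star|e^{-|f^\star|/(3s)}\big(e^{Z_0/s}+e^{-Z_0/s}\big).$$
Cutting the range of $f^\star$ into intervals of length $s$ gives $\mathbb E_\nu\ell(3Z_0)\le C\Omega(s)$.

Next, suppose that $j$ jumps before $\tau$, at times $x_1,\dots,x_j$, are removed from the path. Then $\xi$ equals $\sum_ib(x_i)$ plus the value of $\xi_{u-j}$ on the remaining path. Decomposing according to the number of terms in $Z_1$ and using (A4), we get
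$$\mathbb E_\nu\ell(3Z_1)\le\sum_{1\le j<u}\frac{D^j}{j!}\int_{F^j}3z\sup_{|I|\le6z}\mathbb P_\nu(\xi_{u-j}\in I)\,\mathrm dx,\qquad z=\sum_{i\le j}|\psi(x_i)| .$$
For $j\le\alpha u$, the probability is at most $C(z+\kappa(\vartheta))$ by Lemma 3.1. For $j>\alpha u$, it is at most $1\le e^j\kappa(\vartheta)$, provided $c_0\le\alpha\eta\varepsilon$. Since $\int_{F^j}z\le js$ and $\int_{F^j}z^2\le j^2s^2$, the sum is at most $C\Omega(s)$. $\square$

*Step 1: splicing the training paths.* Call a path *active* at time $t$ if it has not been stopped strictly before $t$. For the analysis only, append to each class a list of fictitious independent unstopped paths, ranked after the real ones.

Fix $1\le N\le n$. Let $\Pi_\pm$ record, at each time, the jumps of the first $N$ active paths of class $\pm$. Let $\Pi_0$ record those of the next $N$ active paths of class $-$. The selection is predictable. By (A5), applied given the labels, $\Pi_+,\Pi_-,\Pi_0$ are independent Poisson processes with intensities $N\lambda_+,N\lambda_-,N\lambda_-$. On $[0,t]$ they involve only real data if each class has at least $2N$ real paths active at $t$.

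*Step 2: estimating $b$.* For $h\le t_1$, let $J=[t-h,t]$ if $t\ge h$, and $J=[0,h]$ otherwise. Let $U$ be the vector of Legendre polynomials of degree less than $\beta$, orthonormal for the uniform law on $J$. Set
$$\hat G=\frac1{Nh}\int_JUU^\top\mathrm d\Pi_-,\qquad \hat v_h(t)=U(t)^\top\hat G^{-1}\frac1{Nh}\int_JU\,\mathrm d(\Pi_+-\Pi_-).$$
If $\hat G$ has an eigenvalue below $\varepsilon/2$, set $\hat v_h(t)=0$ instead. Clip $\hat v_h$ so that $\hat b_h=\ln(1+\hat v_h)$ satisfies $|\hat b_h|\le C_0T^{-1/2}$. We claim that
$$\big(\mathbb E|\hat b_h(t)-b(t)|^4\big)^{1/4}\le C\big((Nh)^{-1/2}+B_h(t)\big),\qquad B_h(t)=h^{\beta-1}\int_J|v^{(\beta)}|. \tag{3.6}$$

This is trivial if $Nh<1$. Otherwise, let $P$ be the Taylor polynomial of $v$ at $t$ of degree $\beta-1$, so that $|v-P|\le B_h(t)\le C$ on $J$. When $\hat G$ passes the eigenvalue test, the error in $v(t)$ before clipping is
$$U(t)^\top\hat G^{-1}\,\frac1{Nh}\int_JU\,\big(\mathrm d\Pi_+-(1+P)\,\mathrm d\Pi_-\big).$$
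The normalized integral has mean $h^{-1}\int_JU(v-P)\lambda_-$ and fourth central moment at most $C(Nh)^{-2}$. The entries of $\hat G$ satisfy the same moment bound, and all eigenvalues of $\mathbb E\hat G$ are at least $\varepsilon$. So the test fails with probability at most $C(Nh)^{-2}$. This proves (3.6).

By (3.1) and Cauchy–Schwarz,
$$\|B_h\|\le C(h/T)^\beta,\qquad \sup_tB_h(t)\le Ch^{-1/2}(h/T)^\beta. \tag{3.7}$$

*Step 3: the score for fixed $N$.* Let $h=t_1N^{-1/(2\beta+1)}$. For the $u$-th jump we use one of two bandwidths:
$$\text{(I)}\quad h'=h/T,\qquad\qquad\text{(II)}\quad h'=t_1N^{-1/(2\beta)}.$$
Let $\hat p_\pm$ be the class frequencies, clipped to $[1/4,3/4]$. Define
$$\hat f_N=\ln\frac{\hat p_+}{\hat p_-}+\sum_{S_i<\tau}\hat b_h(S_i)+\hat b_{h'}(S_u)\mathbf 1_{[S_u\le T]}-\frac1N\int_0^\tau\hat v_h\,\mathrm d\Pi_0 .$$
Put $\psi=\hat b_h-b$. By (3.6) and (3.7), $\mathbb E\|\psi\|^2\le Cr_N^2$. We have $\hat f_N-f^\star=Z(\psi)+R+Z'$, where $Z'=(\hat b_{h'}-b)(S_u)\mathbf 1_{[S_u\le T]}$ and
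$$R=\ln\frac{\hat p_+p_-}{\hat p_-p_+}-\int_0^\tau\hat v_h\Big(\frac{\mathrm d\Pi_0}N-\lambda_-\,\mathrm dt\Big)+\int_0^\tau\big(\psi\nu-(\hat v_h-v)\lambda_-\big).$$
The last integral is at most $CH\|\psi\|$ in absolute value, with $H=1+(1-\vartheta)\sqrt T$. Apply Doob's inequality to the middle term, conditionally on $\Pi_\pm$. This shows that $|R|\le R^*$, where $R^*$ does not depend on the test path and $\mathbb E(R^*)^2\le CH^2r_N^2$.

From now on, $\mathbb E_\nu$ also averages over the training paths. Lemmas 3.1 and 3.3 give
$$\mathbb E_\nu\ell(3Z(\psi))+\mathbb E_\nu\ell(3R)\le CH^2\Omega(r_N).$$

For $Z'$, let $\phi(s)=|f^\star|\min(1,s^4/|f^\star|^4)$. Cutting into intervals of length $s$ shows that $\mathbb E_\nu\phi(s)\le C\Omega(s)$ for constant $s$. Given the test path, (3.6) and Markov's inequality bound the mean of $\ell(3Z')$ by
$$C\phi\big((Nh')^{-1/2}\big)+C\phi(B),\qquad B=B_{h'}(S_u)\mathbf 1_{[S_u\le T]}.$$
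With choice (II), both arguments are at most $C\rho_N$. With choice (I), $(Nh')^{-1/2}\le Cr_N$ and $\mathbb E_\nu B^2\le D\|B_{h'}\|^2\le Cr_N^2T^{-2}$. In that case we use $\phi(B)\le\ell(x)+B^2/x$ with $x=Ar_N$, where $A\ge1$ is arbitrary.

Let $\gamma=2\beta/(2\beta+1)$. Both $r_N^2/r_n^2$ and $\rho_N^2/\rho_n^2$ are at most $(n/N)^\gamma$. Altogether,
$$\mathbb E_\nu\ell(\hat f_N-f^\star)\le CH^2(n/N)^\gamma\,\Psi(\kappa(\vartheta)), \tag{3.8}$$
where
$$\Psi(z)=\begin{cases}A^2r_n^2+zAr_n+r_n/(AT^2)&\text{for (I)},\\ (r_n+\rho_n)^2+z(r_n+\rho_n)&\text{for (II)}.\end{cases}$$

*Step 4: the choice of $N$.* Let $\hat N$ be the largest power of 2 such that each class has at least $2\hat N$ real paths active at time $\tau\vee t_1$. Our classifier is $g_n=\operatorname{sign}\hat f_{\hat N}$, with $g_n=1$ if no such power exists. It uses only real data.

Fix the true intensity $\lambda\in\{\lambda_+,\lambda_-\}$ of the test path. The excess risk is the mean of $\tanh(|f^\star|/2)\mathbf 1_{[g_nf^\star<0]}$, so it suffices to bound
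$$\mathcal E=\mathbb E_\lambda\big[(1\wedge|f^\star|)\,\mathbf 1_{[g_nf^\star<0]}\big].$$
Fix $\zeta>0$ with $(1-\zeta)/(1+\zeta)>\gamma$. Put
$$\Lambda(t)=\int_0^t\lambda,\qquad Q(x)=x-1-\ln x,\qquad \Xi(t)=u\,Q\big(1\vee(\Lambda(t)/u)\big).$$
Note that $\Xi(\tau\vee t_1)=\Xi(\tau)$, and that $Q(1/\vartheta)\ge(1-\vartheta)^2/2$ for $0<\vartheta\le1$. We need two estimates.

First, let $y\ge0$, and let $\vartheta\le1$ solve $uQ(1/\vartheta)=y$. For every nonnegative function $F$ of the stopped path,
$$\mathbb E_\lambda\big[F\,\mathbf 1_{[\Xi(\tau)\ge y]}\big]\le e^{-y}\,\mathbb E_{\vartheta\lambda}F. \tag{3.9}$$
This is trivial for $y=0$. For $y>0$, the event means that $\Lambda(\tau)\ge u/\vartheta$, and the likelihood ratio $\vartheta^{-X_\tau}e^{-(1-\vartheta)\Lambda(\tau)}$ is then at most $e^{-y}$.

The event is empty unless $\vartheta\ge\vartheta_0$. We also have $H^2\le C(1+y)$, and $\vartheta<1-\eta/2$ implies $y\ge cT$. Hence $\kappa(\vartheta)\le e^{\zeta y}\bar\kappa$. Here $\bar\kappa=\kappa$, except under early stopping with $\beta\ge2$, where $\bar\kappa=e^{-c_2T}$ for some constant $c_2>0$.

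Second, a training path of either class is active at time $t$ with probability at least
$$c\,e^{-(1+\zeta)\Xi(t)}. \tag{3.10}$$
Indeed, $\int|a|\le C\sqrt u$, so this probability is at least $\mathbb P(\Gamma_u\ge x+C\sqrt u)$, with $x=u\vee\Lambda(t)\le u/\vartheta_0$. The density of $\Gamma_u$ at $z$ is at least $c\sqrt u\,z^{-1}e^{-uQ(z/u)}$. Also, $\sqrt Q$ is Lipschitz on $[1,\infty)$, since $Q'^2\le2Q$ there. Integrating over an interval of length $\sqrt u$ gives the lower bound $c\exp(-(\sqrt{\Xi(t)}+C)^2)$, which implies (3.10).

Now put $m=c_3ne^{-(1+\zeta)\Xi(\tau)}$. Given the test path, the numbers of real paths active at $\tau\vee t_1$ in the two classes are binomial. By (3.10), their means are at least $8m$ if $c_3$ is small. So $\hat N$ exists and $\hat N\ge m$, except with conditional probability at most $3e^{-m}\le3m^{-\gamma}$. By (3.9) with $F=1$, and since $\gamma(1+\zeta)<1$, we have $\mathbb E_\lambda m^{-\gamma}\le Cn^{-\gamma}=Cr_n^2$.

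The inequality $N\ge m$ means that $\Xi(\tau)\ge y_N:=(1+\zeta)^{-1}\ln_+(c_3n/N)$. Summing over the powers of two $N\le n$, and using (3.9) and (3.8), we obtain
$$\begin{aligned}\mathcal E&\le Cr_n^2+\sum_N\mathbb E_\lambda\big[\ell(\hat f_N-f^\star)\mathbf 1_{[\Xi(\tau)\ge y_N]}\big]\\ &\le Cr_n^2+C\Psi(\bar\kappa)\sum_N(1+y_N)\,e^{-(1-\zeta)y_N}(n/N)^\gamma\ \le\ C\Psi(\bar\kappa).\end{aligned}$$
The last sum is bounded by the choice of $\zeta$.

*Step 5: conclusion.* Under late stopping, or under early stopping with $\beta=1$, use (I) with $A=1$. Since $T^{-2}\le\kappa$, we get $\mathcal E\le C(r_n^2+\kappa r_n)$.

Under early stopping with $\beta\ge2$, there are two cases. If $c_2T\ge\ln n$, use (II). Then $\bar\kappa\le1/n$, and $\mathcal E\le C(r_n^2+\rho_n^2)$. If $c_2T<\ln n$, use (I) with $A=e^{c_2T/9}$. Then $r_n\le n^{-1/3}\le A^{-3}$, and $\mathcal E\le Cr_ne^{-c_2T/9}$. This completes the proofs of Theorems 2.1 and 2.2. $\square$

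## A Appendix: results used in the proofs

**(A1) Stopped likelihood ratio** (Biau et al., 2015, Lemma A.1). Let $\nu$ be bounded above and away from zero, and let $g$ be bounded. For the path stopped at $\tau$, the likelihood ratio of $\nu e^g$ with respect to $\nu$ is
$$\exp\Big(\int_0^\tau g\,\mathrm dX-\int_0^\tau(e^g-1)\nu\Big).$$
Hence the Kullback divergence of the stopped law under $\nu$ from that under $\nu e^g$ is $\mathbb E_\nu\int_0^\tau(e^g-1-g)\nu$. This is at most $\mathbb E_\nu\int_0^\tau g^2\nu$ if $|g|\le1$.

**(A2) Berry–Esseen bound for Poisson sums** (see Korolev and Shevtsova, 2012). Under $\mathbb P_\nu$, the Kolmogorov distance between $\int_0^Tg\,\mathrm dX$ and the normal law with the same mean and variance is at most an absolute constant times $\int|g|^3\nu\,/\,(\int g^2\nu)^{3/2}$.

**(A3) Densities of sums** (Rogozin, 1987; Bobkov and Chistyakov, 2014, Theorem 1). A sum of $j$ independent real variables with densities bounded by $A$ has a density bounded by $A\sqrt{e/j}$.

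**(A4) Mecke formula** (Last and Penrose, 2017, Theorem 4.4). For $F\ge0$, summing over ordered $j$-tuples of distinct jump times,
$$\mathbb E_\nu\sum F(x_1,\dots,x_j;X)=\int\mathbb E_\nu F\Big(x_1,\dots,x_j;X+\sum_i\delta_{x_i}\Big)\prod_i\nu(x_i)\,\mathrm dx_i .$$

**(A5) Watanabe's theorem** (Brémaud, 1981, Chapter II). Counting processes without common jumps, whose intensities with respect to a common filtration are deterministic, are independent Poisson processes.
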